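\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\near}{\mathcal N}

\title{The Leading Constant of Data Selection\\ for Least Squares with One Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A selector picks $n$ rows, repetitions allowed, from a dataset with $d$ features and scalar labels, and least squares is fitted to them with no weights. When the normalized leverage is at most $\kappa$, the worst-case relative excess loss is of order $d\kappa/n$, with leading constant one if the labels are hidden. \citet{borodow} showed that seeing the labels lowers the constant to at most $1-10^{-2364}$ in every dimension. That paper asked for a bound of $0.99$, asked whether the constant exists as a limit for $d\ge5$, and asked whether it can exceed $\frac12$ when $\kappa=1$. We settle these three questions. The limit exists for all $d$ and $\kappa$, and it is the worst-case value of a game with no budget parameter. It is at most $0.982$. In high dimension it is at least $e^{-1/2}-o(1)$, also for $\kappa=1$.
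\end{abstract}

\section{Introduction}\label{sec:intro}

Data selection asks how well a fixed learning rule can do on a dataset when it is trained on a few well-chosen examples \citep{hanneke-erm,hanneke-open}. For unweighted least squares under a leverage bound, \citet{borodow} found the rate in the budget and compared selectors with and without access to the labels. The central result there is that scalar labels are worth a factor bounded away from one, uniformly in the dimension. The proved gain is $10^{-2364}$, and the leading constant is controlled only through a lower and an upper limit. We raise the gain to $0.018$ and prove that the two limits agree.

\paragraph{Setting.} Let $A_{d,\kappa}(n)$ be the best excess loss attainable with $n$ rows, relative to the optimal loss, in the worst case over datasets with $d$ features, one label and normalized leverage at most $\kappa$. Section~\ref{sec:setting} has the definitions. The budget always tends to infinity first.

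\paragraph{Results.} Table~\ref{tab} compares the following statements with the earlier ones.
\begin{itemize}
\item \emph{Existence} (Theorem~\ref{thm:limit}). For all $d\ge1$ and $\kappa\ge1$ the limit
\[
 \alpha_{d,\kappa}=\lim_{n\to\infty}\frac{n\,A_{d,\kappa}(n)}{d\kappa}
\]
exists and is given by a variational formula.
\item \emph{Upper bound} (Theorem~\ref{thm:one}). We have $\alpha_{d,\kappa}\le0.982$ for all $d$ and $\kappa$.
\item \emph{Equal leverages} (Theorem~\ref{thm:barrier}). The lower bound $e^{-1/2}-o(1)$ as $d\to\infty$, known for $\kappa>1$, holds for $\kappa=1$ too.
\end{itemize}
Each answers a question from \citet[Section~9]{borodow}. We do not determine $\sup_{d,\kappa}\alpha_{d,\kappa}$, which now lies between $e^{-1/2}\approx0.607$ and $0.982$.

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{borodow} & This paper\\
\midrule
The limit exists & $d\le4$ & all $d$\\
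Dimension-free upper bound & $1-10^{-2364}$ & $0.982$\\
Lower bound for $\kappa=1$, $d\to\infty$ & $\frac12$ & $e^{-1/2}-o(1)$\\
\bottomrule
\end{tabular}
\caption{The leading constant for one label, in units of $d\kappa$.}\label{tab}
\end{table}

\paragraph{Feedback and thinning.} The selector rounds the counts of rare rows, whose residuals are large, and changes the proportions of the frequent rows. These proportions must sum to one. This constraint couples all frequent rows, and undoing the coupling is what makes the earlier gain so small. We avoid that step. Our selector first draws two thirds of the rare rows, and each frequent row reacts to the draw on its own. Any resulting surplus or deficit of mass is absorbed by changing \emph{the number of rare rows still to be drawn}. If this gains too little, a sample of only one sixth of the rare rows is good.

\paragraph{Related work.} The reshaping game, the use of Poisson counts, the first-order gain from reshaping and the treatment of singular designs all come from \citet{borodow}. The rounding constant $\Lambda_d$ and the biased rounding in Lemma~\ref{lem:small}(i) come from work on mean selection by Qin, Mishra and others; see \citet[Section~2 and Appendix~B]{borodow}. Sorting fractional items into unit groups is a device of \citet{shmoys}, and rescaling rows to prescribe leverages goes back to \citet{barthe} and \citet{forster}. Selection with weights is a different problem, studied by \citet{hanneke-erm}, \citet{zhang} and \citet{liu}.

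\paragraph{Organization.} Section~\ref{sec:setting} recalls the setting and Section~\ref{sec:game} the game. Sections~\ref{sec:one} and~\ref{sec:barrier} draw the consequences for datasets, and Section~\ref{sec:disc} lists open questions. The two main proofs are in Appendices~\ref{app:game} and~\ref{app:limit}.

\section{Setting and known bounds}\label{sec:setting}

\paragraph{Datasets and selections.} A dataset consists of finitely many rows $(x_i,y_i)\in\R^d\times\R$ with positive rational masses $m_i$ of sum one, such that $\Sigma=\sum_im_ix_ix_i^\top$ is nonsingular. Its loss is $L(w)=\sum_im_i(y_i-x_i\cdot w)^2$, with minimum $L^*$, and its \emph{normalized leverage} is $\max_ix_i^\top\Sigma^{-1}x_i/d$. A selection of budget $n$ is a multiset of $n$ rows. Its \emph{design} is the sum of $xx^\top$ over these rows. Its \emph{excess ratio} is $\rho=L(\hat w)/L^*-1$, where $\hat w$ is its least-squares fit of minimum norm. We let $A_{d,\kappa}(n)$ be the supremum of $\min\rho$ over datasets with $L^*>0$ and normalized leverage at most $\kappa$.

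If the design is nonsingular, $\rho$ is invariant under invertible linear maps of the features and under adding a linear function of the features to the labels.

\paragraph{Known bounds.} Let $B_{d,\kappa}(n)$ be the corresponding worst-case expected ratio for a randomized selector that sees only the features \citep[Definition~1]{borodow}. Let $\Lambda_d$ be the supremum of $\inf_k|\sum_i(k_i-a_i)g_i|^2/\sum_ia_i|g_i|^2$ over finite families of nonzero $g_i\in\R^d$ and $a_i>0$, where the $k_i$ are nonnegative integers.

\begin{proposition}[{\citealp[Theorems~3, 5 and~7(i)]{borodow}}]\label{prop:known}
(i) $nB_{d,\kappa}(n)\to d\kappa$. (ii) The lower and upper limits of $nA_{d,\kappa}(n)/(d\kappa)$ lie in $[\frac12,\Lambda_d]$. (iii) For each $c<e^{-1/2}$ there is a $d_1$ such that the lower limit exceeds $c$ whenever $d\ge d_1$ and $\kappa>1$.
\end{proposition}

The appendices do not use this proposition.

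\section{The reshaping game and its extension}\label{sec:game}

We write the game of \citet[Section~4]{borodow} with the target at the origin. A \emph{game} in $\R^d$ has finitely many \emph{types} $(x_j,s_j)\in\R^d\times\R$ with masses $\nu_j>0$, which model the frequent rows. It also has finitely many \emph{atoms} $g_i\in\R^d$ with \emph{rates} $a_i>0$, which model the gradients of the rare rows. We require
\begin{equation}\label{eq:game}
 \sum_j\nu_j=1,\qquad\sum_j\nu_jx_jx_j^\top=I,\qquad\sum_j\nu_js_jx_j=r:=\sum_ia_ig_i .
\end{equation}
The last condition is the \emph{balance}. The \emph{energy} is $C=\sum_ia_i|g_i|^2$. A \emph{move} consists of integers $k_i\ge0$, weights $p_j>0$ of sum one, and the point $z\in\R^d$ with
\begin{equation}\label{eq:move}
 \sum_jp_j(s_j+x_j\cdot z)\,x_j=\sum_ik_ig_i .
\end{equation}
Its \emph{cost} is $|z|^2$. The \emph{value} $\val$ of the game is the infimum of the costs.

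\begin{theorem}\label{thm:game}
Every game, in every dimension, has a move of cost at most $0.982\,C$.
\end{theorem}

Along a sequence of datasets some $s_j$ may diverge. An \emph{extended game} therefore has \emph{near} types $(x_j,s_j)$, $j\in\near$, and \emph{far} types $x_j$, which carry no $s_j$. Together they satisfy the first two conditions of \eqref{eq:game}. Let $\nu_F$ be the total mass of the far types and $U$ their span. A further vector $f$ is given, and the balance reads
\[
 \sum_{j\in\near}\nu_js_jx_j+\nu_Ff=r .
\]
A move consists of counts $k_i$, positive weights $p_j$ ($j\in\near$) and $p_F$ of sum one, and a point $z$ with
\begin{equation}\label{eq:extmove}
 \sum_{j\in\near}p_j(s_j+x_j\cdot z)\,x_j+p_Ff-\sum_ik_ig_i\in U .
\end{equation}
If there are no far types, we set $f=0$ and $p_F=0$ and recover an ordinary game. Cost, value and energy are as before. An extended game is \emph{$\kappa$-bounded} if all its types have $|x_j|^2\le d\kappa$.

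\begin{theorem}[Existence of the limit]\label{thm:limit}
Let $d\ge1$ and $\kappa\ge1$.
\begin{enumerate}
\item[(i)] The limit $\alpha_{d,\kappa}$ exists. It is the supremum of $\val/C$ over the $\kappa$-bounded extended games in $\R^d$ with $C>0$.
\item[(ii)] Every extended game has $\val\le0.982\,C$.
\item[(iii)] $\alpha_{d,\kappa}\ge\limsup_{\kappa'\downarrow\kappa}\alpha_{d,\kappa'}$.
\end{enumerate}
\end{theorem}

\section{One label}\label{sec:one}

\begin{theorem}[One label]\label{thm:one}
For all $d\ge1$ and $\kappa\ge1$,
\[
 A_{d,\kappa}(n)=\big(\alpha_{d,\kappa}+o(1)\big)\frac{d\kappa}n,\qquad
 \tfrac12\le\alpha_{d,\kappa}\le\min\{\Lambda_d,\,0.982\}.
\]
\end{theorem}

This is Theorem~\ref{thm:limit}(i) and (ii) combined with Proposition~\ref{prop:known}(ii).

\paragraph{Outline of the proof of Theorem~\ref{thm:game}.} Let $C=1$ and suppose that all moves cost more than $0.982$. Let $X$ be the centered sum of a Poisson sample of the atoms at one sixth of their rates. For a type $(x,s)$ put $\xi=-(x\cdot X)(s+x\cdot X)$.

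\emph{Step 1: separating the types (Lemma~\ref{lem:square}).} Completing a square bounds the cost by an average of scalar expressions, one for each type.

\emph{Step 2: feedback (Lemma~\ref{lem:feed}).} Draw four samples, lower the weight of a type for each sample in which its $\xi$ is large, and restore the mass through the rate of a fifth sample. Since this fails, the positive part of $\xi$ is small on average.

\emph{Step 3: thinning (Lemma~\ref{lem:thin}).} A single sample then reaches a cost below $0.977$, with weights whose sum is \emph{at most} one.

\emph{Step 4: the unused mass (Lemmas~\ref{lem:sink} and~\ref{lem:small}).} The remaining mass can be placed unless all hyperplanes $\{z:s+x\cdot z=0\}$ are far from the origin. In that case the noise is small compared with $s$, and Step~2 with a linear rule gives a contradiction.

\paragraph{Outline of the proof of Theorem~\ref{thm:limit}.} Hard datasets converge along a subsequence to a hard extended game (Lemma~\ref{lem:togame}). The difficulty in the converse is that selections with nearly singular designs are sensitive to small errors. We subtract a small multiple of $r$ from each atom. A solution of the perturbed game can then be mixed with the masses $\nu$, which makes it well conditioned (Lemma~\ref{lem:stable}). The perturbed game yields hard datasets for every large budget (Lemma~\ref{lem:todata}).

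\section{The barrier for equal leverages}\label{sec:barrier}

\begin{theorem}\label{thm:barrier}
For every $c<e^{-1/2}$ and all sufficiently large $d$ we have $\alpha_{d,1}>c$.
\end{theorem}

\begin{proof}
Choose $c'\in(c,e^{-1/2})$. For large $d$, Proposition~\ref{prop:known}(iii) gives $\alpha_{d,\kappa}>c'$ for all $\kappa>1$. Theorem~\ref{thm:limit}(iii) gives $\alpha_{d,1}\ge c'$.
\end{proof}

\paragraph{The value of labels.} With Proposition~\ref{prop:known} we obtain the following comparison.

\begin{corollary}
For all $d$ and $\kappa\ge1$, the ratio $B_{d,\kappa}(n)/A_{d,\kappa}(n)$ converges to $1/\alpha_{d,\kappa}\in[1.018,\,2]$. As $d\to\infty$ this limit is at most $\sqrt e+o(1)$.
\end{corollary}

\section{Discussion}\label{sec:disc}

For one label the leading constant is now a well-defined number, and labels save at least $1.8$ percent in every dimension. Several questions remain.

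\emph{The exact constant.} Whether $\sup_{d,\kappa}\alpha_{d,\kappa}=e^{-1/2}$, as asked by \citet{borodow}, is still open, and so is the value for $d=5$. By Theorem~\ref{thm:limit} both are questions about extended games. Our parameters were chosen so that the proof can be checked by hand.

\emph{Rates and several labels.} The passage to datasets uses compactness, so it gives neither a rate of convergence nor an algorithm with the constant $0.982$. We have not proved that the limit exists for several labels.

\appendix

\section{Proof of Theorem~\ref{thm:game}}\label{app:game}

If $C=0$, take $k=0$, $p=\nu$ and $z=0$. Otherwise scale the $g_i$ and $s_j$ so that $C=1$. Put $\varepsilon=0.018$ and $c=1-\varepsilon$, and assume for a contradiction that
\begin{equation}\label{eq:hyp}
 \text{every move costs more than }c .
\end{equation}
We write $(x,s)$ for a generic type, $\av{\cdot}$ for the $\nu$-average, $\E$ for expectation over random counts, and $v_x=x\cdot v$. Thus $\av{v_xx}=v$ and $\av{v_x^2}=|v|^2$. Weights are described by the \emph{density} $h=p/\nu$. Put $\sigma^2=\sum_ia_i(x\cdot g_i)^2$, so that $\av{\sigma^2}=1$.

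A \emph{sample} is a family of independent counts $k_i\sim\Pois(a_i/6)$. For a sample let
\[
 X=\sum_i(k_i-a_i/6)\,g_i,\qquad\xi=-X_x(s+X_x).
\]
Then $\E X_x=0$ and $\E X_x^2=-\E\xi=\sigma^2/6$.

\subsection{Separating the types}

\begin{lemma}\label{lem:square}
Let $h$ and $\ell$ be functions on the types, let $\lambda>0$ be a constant with $h>\lambda$, and let $z$ solve $\av{h(s+z_x)x}=\av{\ell x}$. For every $u\in\R^d$,
\[
 |z|^2\le|u|^2+\av{\frac{\big(\ell-h(s+u_x)+2\lambda u_x\big)^2}{4\lambda(h-\lambda)}} .
\]
\end{lemma}

\begin{proof}
Put $b=z-u$. Pairing the equation with $b$ gives $\av{hb_x^2}=\av{(\ell-h(s+u_x))b_x}$. Hence
\[
 \lambda(|z|^2-|u|^2)=\av{\big(\ell-h(s+u_x)+2\lambda u_x\big)b_x-(h-\lambda)b_x^2}.
\]
Maximize over the real number $b_x$ at each type.
\end{proof}

\subsection{Feedback}

\begin{lemma}\label{lem:feed}
Assume \eqref{eq:hyp}. For each type let $\chi\in[0,1]$ be a function of a sample, with mean $P$ and variance $V$. Put
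\[
 W=\frac V{1-2P/5},\qquad\Gamma=\Cov(\chi,\xi)-W\Big(\frac{s^2}{40}+\frac{\sigma^2}6\Big).
\]
If $\Gamma\ge0$ at every type, then $\av\Gamma<0.0491$.
\end{lemma}

\begin{proof}
\emph{The weights.} Since $V\le P(1-P)$, we have $V\le W\le P$. Take four independent samples, marked by superscripts, and define at each type
\[
 \Psi=\frac1{10}\sum_{l=1}^4(\chi^l-P),\qquad\theta=\E\frac1{1+\Psi},\qquad q=\frac1{\theta(1+\Psi)} .
\]
Then $\E\Psi=0$, $\E\Psi^2=V/25$ and $1+\Psi\ge1-2P/5\ge\frac35$. As $\theta=1+\E[\Psi^2/(1+\Psi)]$,
\[
 1\le\theta\le1+\frac W{25}\le\frac{26}{25},\qquad\E q=1,\qquad0<q\le\frac53 .
\]
Moreover $(1-2P/5)^2=\big((1-P)+\frac35P\big)^2\ge\frac{12}5P(1-P)$, so
\[
 \Var q\le\E\frac{\Psi^2}{(1+\Psi)^2}\le\frac{P(1-P)}{25(1-2P/5)^2}\le\frac1{60}.
\]
Thus $H=\av q-1$ satisfies $H\le\frac23$, $\E H=0$ and, by Jensen's inequality, $\E H^2\le\frac1{60}$.

\emph{The move.} Put
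\[
 \beta=\frac13-\frac H2\ge0,\qquad\lambda=\frac{1-H}2>0,\qquad h=\lambda+\frac q2 ,
\]
so that $\av h=1$. Given the four samples, draw further independent counts with laws $\Pois(\beta a_i)$, and let $X'$ be their centered sum. Play the sum of all five count vectors with the density $h$. With $N=X^1+\dots+X^4$, and since $\frac23+\beta=\lambda+\frac12$, the right-hand side of \eqref{eq:move} is $\av{\ell x}$ for $\ell=(\lambda+\frac12)s+N_x+X'_x$.

Put $y=N_x+s/2$. Apply Lemma~\ref{lem:square} with $u=0$, use \eqref{eq:hyp}, and average over the fifth draw. This gives
\[
 c\,(1-H)\le\av{\frac{(y-qs/2)^2+\beta\sigma^2}q}.
\]

\emph{The expectation.} From $\E y=s/2$, $\E q=1$ and $\E H=0$ we obtain
\[
 c\le\av{\theta\,\E\big[(y^2+\sigma^2/3)(1+\Psi)\big]-\frac{s^2}4-\frac{\theta\sigma^2}2\,\E[H\Psi]}.
\]
Here $\E y^2+\sigma^2/3=s^2/4+\sigma^2$. The $X^l$ are independent and centered, so
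\[
 \E[y^2\Psi]=\E[N_x(s+N_x)\Psi]=-\tfrac25\Cov(\chi,\xi).
\]
The Cauchy--Schwarz and AM--GM inequalities give
\[
 \tfrac12\big|\E[H\Psi]\big|\le\sqrt{V/6000}\le\tfrac2{75}W+\tfrac1{640}.
\]
Finally $\theta-1\le\theta W/25$. Substituting,
\[
 c\le1+\av{\theta\Big[\frac W{25}\Big(\frac{s^2}4+\sigma^2\Big)+\frac{2W\sigma^2}{75}-\frac25\Cov(\chi,\xi)+\frac{\sigma^2}{640}\Big]}
 =1-\frac25\av{\theta\Gamma}+\frac{\av{\theta\sigma^2}}{640}.
\]
Hence $\av\Gamma\le\av{\theta\Gamma}\le\frac52(0.018+0.001625)<0.0491$.
\end{proof}

Let $\chi$ be the indicator of the event $\xi>s^2/40$. Then $\Cov(\chi,\xi)=\E[\chi\xi]+P\sigma^2/6$, and $W\le P$ gives $\Gamma\ge\E(\xi-s^2/40)_+\ge0$. The lemma yields
\begin{equation}\label{eq:xi}
 \av{\E(\xi-s^2/40)_+}<0.0491 .
\end{equation}

\subsection{Thinning}

\begin{lemma}\label{lem:thin}
Assume \eqref{eq:hyp}. There are counts $k$, a density with $0<h\le1$ and a point $z$ that satisfy \eqref{eq:move} with $|z|^2<c$.
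\end{lemma}

\begin{proof}
Use one sample, so that $\ell=s/6+X_x$. Apply Lemma~\ref{lem:square} with $\lambda=\frac18$, $u=\frac43X$ and $h=\frac18+\tau$, where $\tau\in(0,\frac78]$ is chosen at each type. We get
\[
 |z|^2\le\av{\frac{16}9X_x^2+\frac{2(y-\tau w)^2}\tau},\qquad y=\frac s{24}+\frac76X_x,\quad w=s+\frac43X_x .
\]
We claim that
\begin{equation}\label{eq:point}
 \inf_{0<\tau\le7/8}\frac{2(y-\tau w)^2}\tau\le\frac{31}{18}X_x^2+8\Big(\xi-\frac{s^2}{40}\Big)_+ .
\end{equation}
Since $y-\frac78w=-\frac56s$, the choice $\tau=\frac78$ gives $\frac{100}{63}s^2$. This settles $s=0$. Otherwise we may take $s=1$ by homogeneity. Put $t=-X_x$. The right-hand side of \eqref{eq:point} is at least $\frac{31}{18}t^2$, and at least the concave polynomial
\[
 Q(t)=\tfrac{31}{18}t^2+8(t-t^2)-\tfrac15 .
\]
\begin{itemize}
\item If $t\le\frac1{28}$, then $w>0$ and $0\le y/w<\frac78$, so the infimum is zero.
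\item If $\frac1{28}<t\le\frac{11}{28}$, then $\tau=-y/w$ is admissible and gives $(28t-1)(3-4t)/9$. Subtracting this from $Q(t)$ leaves $\frac{37}6t^2-\frac{16}9t+\frac2{15}$, whose discriminant $\frac{256}{81}-\frac{148}{45}$ is negative.
\item If $t>\frac{11}{28}$, take $\tau=\frac78$. The previous case gives $Q(\frac{11}{28})\ge\frac{100}{63}$, and $Q(0.97)>1.65>\frac{100}{63}$. Concavity covers $t\le0.97$. For larger $t$ we have $\frac{31}{18}t^2>1.62>\frac{100}{63}$.
\end{itemize}
This proves \eqref{eq:point}. By \eqref{eq:xi}, the expected infimum of $|z|^2$ over the choices of $\tau$ is at most
\[
 \tfrac72\,\E|X|^2+8\cdot0.0491=\tfrac7{12}+0.3928<0.977<c .\qedhere
\]
\end{proof}

\subsection{The unused mass}

\begin{lemma}\label{lem:sink}
Assume \eqref{eq:hyp}. Then every type has $s^2>c\,|x|^2$.
\end{lemma}

\begin{proof}
Take $k,h,z$ from Lemma~\ref{lem:thin}, so that $\av h\le1$. If some type had $s+z_x=0$, we could give it the missing mass without changing \eqref{eq:move}, contrary to \eqref{eq:hyp}. So all $s+z_x$ are nonzero.

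Suppose that some type has $s^2\le c|x|^2$. Then $s+z'_x=0$ for this type and some $z'$ with $|z'|^2\le c$. Move $z$ along the segment to $z'$, and change the density so that each product $h(s+z_x)$ stays constant. Equation \eqref{eq:move} is preserved. Before the first point where some $s+z_x$ vanishes, $h$ is positive and continuous, and $\av h\to\infty$ as that point is approached. So $\av h=1$ somewhere on the segment. This is a move of cost at most $c$, a contradiction.
\end{proof}

Call an atom \emph{small} if $|g_i|^2<\varepsilon$, and put $\hat S=\sum_{\text{small}}a_ig_ig_i^\top$.

\begin{lemma}\label{lem:small}
Assume \eqref{eq:hyp}. Then (i) $\operatorname{tr}\hat S>1-2\varepsilon$ and (ii) $\hat S\preceq2\varepsilon I$.
\end{lemma}

\begin{proof}
We use $h=1$, for which $z=\sum_i(k_i-a_i)g_i$.

(i) Let $0\le b_i\le a_i$ with $\sum_ib_i\le2$. Choose at most one atom, the $i$th with probability $b_i/2$, and add independent counts $\Pois(a_i-b_i)$. The chosen vector $Z$, which is zero if no atom is chosen, satisfies $\sum_ib_ig_i=2\E Z$ and $\E|Z-2\E Z|^2=\E|Z|^2$. So the mean cost is $1-\frac12\sum_ib_i|g_i|^2$, and \eqref{eq:hyp} gives $\sum_ib_i|g_i|^2<2\varepsilon$. The atoms that are not small therefore have total rate less than $2$, and hence energy less than $2\varepsilon$.

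(ii) Fix a unit vector $e$. Add a zero atom to make the total rate of the small atoms an integer. Sort them by $e\cdot g_i$ and cut them into consecutive groups of rate one, splitting rates where necessary. Draw one atom from each group independently, according to the rates, and use Poisson counts for the other atoms. Then $\E z=0$. The ranges of $e\cdot g_i$ in the groups have total length at most $2\sqrt\varepsilon$, so the groups contribute variance at most $\varepsilon$ along $e$. The mean cost is thus at most $1-e^\top\hat Se+\varepsilon$, and \eqref{eq:hyp} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $\hat X$ be the part of $X$ that comes from the small atoms. At each type put $Y=\hat X_x/s$ and $v=\E Y^2=x^\top\hat Sx/(6s^2)$. By Lemmas~\ref{lem:sink} and~\ref{lem:small}, the jumps of $Y$ have size at most $\sqrt{\varepsilon/c}<0.14$, and $v\le\varepsilon/(3c)<0.007$. The Poisson cumulant formulas give
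\[
 |\E Y^3|\le0.14\,v,\qquad\E Y^4\le3v^2+0.02\,v .
\]
Let $\bar Y$ be $Y$ clipped to $[-\frac12,\frac12]$, and take $\chi=\frac12-\bar Y$. Since $X-\hat X$ is centered and independent of $Y$,
\[
 \Cov(\chi,\xi)=s^2\,\E\big[\bar Y(Y+Y^2-v)\big].
\]
We have $|Y-\bar Y|=(|Y|-\frac12)_+\le\min\{Y^2/2,|Y|^3\}$. Hence the last expectation is at least
\[
 v+\E Y^3-\tfrac32\E Y^4-\tfrac12v^2\ge v\,(1-0.14-0.03-5v)\ge0.79\,v .
\]
Also $W\le\frac53v$, and $\sigma^2\le|x|^2<s^2/c$ gives $s^2/40+\sigma^2/6\le s^2/5$. Therefore
\[
 \Gamma\ge\big(0.79-\tfrac13\big)vs^2\ge0.075\,x^\top\hat Sx\ge0 .
\]
It follows that $\av\Gamma\ge0.075\operatorname{tr}\hat S>0.07$, which contradicts Lemma~\ref{lem:feed}.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

An extended game with $r=0$ has value zero: take $k=0$, $z=0$ and the masses as weights. In particular, a positive value implies $C>0$.

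\subsection{From datasets to a game}

\begin{lemma}\label{lem:togame}
Let $c>0$, $\kappa_l\to\kappa$ and $n_l\to\infty$. Suppose that for each $l$ there is a dataset of normalized leverage at most $\kappa_l$ on which all selections of budget $n_l$ have $n_l\rho\ge c\,d\kappa$. Then for every $\zeta>0$ some $\kappa$-bounded extended game has $\val\ge c\,d\kappa$ and $C\le d\kappa+\zeta$.
\end{lemma}

\begin{proof}
We suppress the index $l$. Normalize so that $\Sigma=I$, the full fit is zero and $L^*=1$. By Carath\'eodory's theorem, a probability vector $\pi$ on a number of rows bounded in terms of $d$ has
\[
 \sum_i\pi_ix_ix_i^\top=I,\qquad\sum_i\pi_iy_ix_i=0,\qquad\sum_i\pi_iy_i^2=1 .
\]
On these rows put $s_i=-\sqrt n\,y_i$, $g_i=-s_ix_i/n$ and $a_i=n\pi_i$. Then $\pi_is_ix_i=-a_ig_i$ and $\sum_ia_i|g_i|^2\le d\kappa_l$. A selection with proportions $p_i$ and nonsingular design has $n\rho=|\hat z|^2$, where
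\begin{equation}\label{eq:normal}
 \sum_ip_i(s_i+x_i\cdot\hat z)\,x_i=0 .
\end{equation}

\emph{The game.} Pass to a subsequence on which the number of rows is fixed and each of $x_i,\pi_i,s_i,g_i,a_i$ either converges or tends to infinity in norm. Call a row \emph{rare} if $g_i\not\to0$. For such a row $a_i$ is bounded, so $\pi_i\to0$. If $a_i\to0$, then $|a_ig_i|^2\le a_id\kappa_l\to0$, and we never select the row. Otherwise the limit of $(g_i,a_i)$ is an atom.

Rows with $\nu_i=\lim\pi_i>0$ give the types. A type is near if $s_i$ converges and far otherwise. The first two conditions of \eqref{eq:game} hold in the limit, and $|x_j|^2\le d\kappa$. Let $\mathcal H$ be the set of rows that are neither rare nor near. Since $\sum_i\pi_is_ix_i=0$,
\[
 \sum_{i\in\mathcal H}\pi_is_ix_i\ \longrightarrow\ F:=\sum_{\text{atoms}}a_ig_i-\sum_{j\in\near}\nu_js_jx_j .
\]
If $\nu_F>0$, put $f=F/\nu_F$. Otherwise add an atom $g_0=-\gamma F$ of rate $1/\gamma$, where $\gamma>0$ and $\gamma|F|^2\le\zeta$. In both cases the balance holds and $C\le d\kappa+\zeta$.

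\emph{Its value.} Fix a move $(k,p,z)$. Put $\theta=p_F/\nu_F>0$ if $\nu_F>0$, and $\theta=\gamma k_0$ otherwise. Assign the proportion $k_i/n$ to the row of the atom $i$, the proportion $p_j$ to a near row, and $\theta\pi_i$ to a row of $\mathcal H$. By \eqref{eq:extmove}, the left-hand side of \eqref{eq:normal} at $\hat z=z$ tends to an element of $U$. Adding $b_j/s_j$ to the proportion of a far row changes this limit by $b_jx_j$. Suitable constants $b_j$ thus make the limit zero. The proportions are nonnegative for large $l$, and their sum tends to one.

Multiply the proportions of the rows that are not rare by a common factor $1+o(1)$ to make the sum exactly one. Their total contribution to \eqref{eq:normal} is bounded, so it changes by $o(1)$. Then round them to multiples of $1/n$, keeping the sum, with errors at most $1/n$. This also changes \eqref{eq:normal} by $o(1)$, because these rows have $g_i\to0$. The design divided by $n$ has a positive definite limit, since every type has a positive limiting proportion. Hence $\hat z\to z$, and $|z|^2\ge c\,d\kappa$.
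\end{proof}

\subsection{A stable perturbation}\label{app:perturb}

Fix an extended game with energy $C$, and a number $R>0$ with $\val>R^2$. Let $\Pi$ be the orthogonal projection onto $U^\perp$.

First replace the rates by an optimal basic solution of the linear program that minimizes the energy subject to $a\ge0$ and $\sum_ia_i\Pi g_i=\Pi r$. Delete the atoms of rate zero. This changes $r$ by an element of $U$, and we restore the balance by changing $f$ by an element of $U$. The energy does not increase and no new moves appear. So we may assume that \emph{the $\Pi g_i$ are linearly independent}. At least one atom remains, since the value is positive.

At most one count vector $k^*$ satisfies $\sum_ik_i^*\Pi g_i=\Pi f$. Let $K^*$ be its total, or $K^*=0$ if there is none. For small $\delta>0$ put $\eta=\delta^2$ and
\[
 g_i'=\frac{g_i-\delta r}{1-\delta K^*},\qquad a_i'=\frac{1-\delta K^*}{1-\delta\sum_la_l}\,a_i .
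\]
Then $\sum_ia_i'g_i'=r$. Keep the near types. Replace each far type $x_j$ by two \emph{new} types $(\pm x_j+\eta f,\ 1/\eta)$, each of mass $\nu_j/2$. Call the resulting system $\mathcal G_\delta$. It satisfies the balance in \eqref{eq:game}, its second moment is $I+\nu_F\eta^2ff^\top$, and its energy $C_\delta>0$ satisfies $\lim_{\delta\to0}C_\delta\le C$.

\begin{lemma}\label{lem:stable}
Fix $M>0$, and let $\delta$ be sufficiently small. Consider counts $k$ with total $K$, weights $p_j\ge0$ on the types of $\mathcal G_\delta$, and a point $z$. Put
\[
 E=\sum_jp_j(s_j+x_j\cdot z)\,x_j-\sum_ik_ig_i' .
\]
Then $|z|>R$ in each of the following cases:
\begin{enumerate}
\item[(a)] $K=0$, $E=0$ and $\sum_jp_jx_jx_j^\top\succ0$;
\item[(b)] $K\ge1$, $|E|\le M\eta K$ and $|\sum_jp_j-1|\le M\eta K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $|z|\le R$. We construct a move of the extended game that costs less than $\val$. Implied constants depend only on that game, $R$ and $M$. Put
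\[
 b=\sum_{j\in\near}p_j(s_j+x_j\cdot z)\,\Pi x_j,\qquad p_N=\sum_{j\in\near}p_j,\qquad p_F=\sum_{j\text{ new}}p_j(1+\eta\,x_j\cdot z).
\]
Each new type has $\Pi x_j=\eta\Pi f$, so
\begin{equation}\label{eq:proj}
 b+p_F\Pi f=\sum_ik_i\Pi g_i'+\Pi E .
\end{equation}
The far types lie in $U$, which gives
\begin{equation}\label{eq:mix}
 \Pi\sum_{j\in\near}\nu_jx_jx_j^\top=\Pi,\qquad
 \sum_{j\in\near}\nu_j(s_j+x_j\cdot z)\,\Pi x_j+\nu_F\Pi f=\Pi(r+z).
\end{equation}

(a) The projections of the types of positive weight span $U^\perp$. If a new type has positive weight, then $p_F>0$ and $\Pi f=-b/p_F$. So the projections of the near types of positive weight already span $U^\perp$. Use the weights $p_j+t\nu_j$ and $p_F+t\nu_F$, with $t\downarrow0$. By \eqref{eq:mix} the projected error in \eqref{eq:extmove} is $O(t)$, and by the spanning property a change of $z$ by $O(t)$ removes it. Since $k=0$, we may rescale the weights to have sum one. The costs of these moves tend to $|z|^2<\val$, a contradiction.

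(b) The left-hand side of \eqref{eq:proj} is $O(1+\eta K)$. By linear independence, the right-hand side has norm at least a positive constant times $K$. Hence $K=O(1)$, $E=O(\eta)$ and $p_N+p_F=1+O(\eta)$. Put $t=\delta K$. We claim that there are $\omega,\omega'$ with
\[
 \omega p_N+\omega'p_F=1-t,\qquad\omega'=1-\delta K^*+O(\eta),\qquad\omega=\omega'+O(\delta).
\]
If $K=K^*$, take $\omega=\omega'=(1-t)/(p_N+p_F)$. Otherwise $\sum_ik_i\Pi g_i-\Pi f$ belongs to a fixed finite set of nonzero vectors. By \eqref{eq:proj} it is also $O(p_N+\delta)$. So $p_N$ is bounded away from zero, and we take $\omega'=1-\delta K^*$ and solve for $\omega$.

The weights $p_j'=\omega p_j+t\nu_j$ and $p_F'=\omega'p_F+t\nu_F$ are admissible in the extended game. Multiplying \eqref{eq:proj} by $1-\delta K^*$ gives
\[
 \omega'(b+p_F\Pi f)=\sum_ik_i\Pi g_i-t\,\Pi r+O(\eta).
\]
With \eqref{eq:mix}, the projected error of $(k,p',z)$ in \eqref{eq:extmove} is therefore
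\[
 e=t\,\Pi z+(\omega-\omega')\,b+O(\eta).
\]
Let $G=\sum_{j\in\near}p_j'(\Pi x_j)(\Pi x_j)^\top$, as an operator on $U^\perp$. By \eqref{eq:mix}, $G\succeq tI$. So $(k,p',z')$ with $z'=z-G^{-1}e$ is a move.

Since $0\preceq I-tG^{-1}\preceq I$ on $U^\perp$, we have $|z-tG^{-1}\Pi z|\le|z|$. The Cauchy--Schwarz inequality gives $(b\cdot y)^2\le O(1)\,y^\top Gy$ for $y\in U^\perp$. Thus $|G^{-1/2}b|=O(1)$ and $|G^{-1}b|=O(t^{-1/2})$. As $t\ge\delta$,
\[
 |z'|\le R+O(\delta t^{-1/2}+\eta/t)=R+O(\sqrt\delta).
\]
For small $\delta$ this contradicts $\val>R^2$.
\end{proof}

\subsection{From a game to datasets}

\begin{lemma}\label{lem:todata}
If a $\kappa$-bounded extended game has $\val>R^2>0$ and energy $C$, then
\[
 \liminf_{n\to\infty}\frac{n\,A_{d,\kappa}(n)}{d\kappa}\ge\frac{R^2}C .
\]
\end{lemma}

\begin{proof}
Fix a small $\delta$, and let $n\ge1/\eta$ tend to infinity. Implied constants do not depend on $\delta$ or $n$.

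\emph{Weighted rows.} For each type of $\mathcal G_\delta$ take the row $(x_j,-s_j/\sqrt n)$ with weight $\nu_j$. For each atom take the row
\[
 \Big(\sqrt{d\kappa}\,\frac{g_i'}{|g_i'|},\ \frac{\sqrt n\,|g_i'|}{\sqrt{d\kappa}}\Big)\qquad\text{with weight }\frac{a_i'}n .
\]
Denote the rows by $(x_i,y_i)$ and the weights by $w_i$. Their sum is $\bar w=1+O(\eta)$. By the balance, the weighted loss is minimized at zero, and its minimum tends to $C_\delta/(d\kappa)$. The weighted second moment satisfies $I\preceq\Sigma\preceq(1+O(\eta))I$. The numbers $\ell_i=x_i^\top\Sigma^{-1}x_i/d$ satisfy $\ell_i\le\kappa+O(\eta)$ and $\sum_iw_i\ell_i=1$.

\emph{Masses.} We want rational masses $m_i$ of sum one with
\begin{equation}\label{eq:masses}
 m_i=w_i(1+O(\eta)),\qquad m_i\ge w_i\ell_i/\kappa .
\end{equation}
Multiplying row $i$ by $\sqrt{w_i/m_i}$ and giving it mass $m_i$ then yields a dataset with the same loss function and with normalized leverage at most $\kappa$.

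If $\kappa>1$, take $m_i=w_i\big((1-\vartheta)/\bar w+\vartheta\ell_i\big)$, where $\vartheta$ is a large constant multiple of $\eta$. The affine inequality $(1-\vartheta)/\bar w+\vartheta\ell>\ell/\kappa$ holds at $\ell=0$ and at $\ell=\kappa+O(\eta)$, hence in between. It is strict, so nearby rational masses also work.

If $\kappa=1$, all types of the extended game have $|x_j|^2=d$. Hence $\ell_i=1+O(\eta)$ for every row, and $m_i=w_i\ell_i$ satisfies \eqref{eq:masses}. It remains to make these numbers rational. By the Cauchy--Binet formula, the vector $(d\,w_i\ell_i)_i$ is the gradient in $\log w$ of
\[
 \log\det\Sigma=\log\sum_B\det(x_B)^2\prod_{i\in B}w_i ,
\]
where $B$ runs over the bases among the rows. This is the mean map of a finite exponential family. It is therefore an open map onto the relative interior of the convex hull of the indicator vectors of the bases \citep[Theorem~3.6]{brown}. Rational points are dense in that set. So an arbitrarily small change of $w$ makes all $w_i\ell_i$ rational. We make the change so small that the estimates above persist, the full fit is $o(n^{-1/2})$, and $\Sigma$ and $L^*$ change by $o(1)$.

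\emph{Nonsingular designs.} Let a selection use the type $j$ exactly $c_j$ times and the atom $i$ exactly $k_i$ times, and write its fit as $z/\sqrt n$. With $p_j=c_jw_j/(nm_j)$, the normal equations are
\[
 \sum_jp_j(s_j+x_j\cdot z)\,x_j=\sum_ik_i\frac{w_i}{m_i}\Big(g_i'-\frac{x_i\cdot z}n\,x_i\Big).
\]
Also $\sum_jp_j=(1-K/n)(1+O(\eta))$. If $|z|\le R$, then case (a) or (b) of Lemma~\ref{lem:stable} applies with an $M$ that does not depend on $\delta$, a contradiction. So the excess loss is at least $(1-o(1))R^2/n$, uniformly over these selections.

\emph{Singular designs.} As in \citet[Appendix~G]{borodow}, add $Tv\cdot x$ to the label of each row with feature $x$. Here $v$ is not orthogonal to the kernel of any of the finitely many singular designs. A minimum-norm fit is orthogonal to the kernel of its design, so the excess loss of each singular selection tends to infinity with $T$. The other excess losses and $L^*$ do not change.

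For large $T$ all selections thus have $n\rho\ge(1-o(1))\,d\kappa R^2/C_\delta$. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(ii) Let $\val>R^2>0$, and let $\Sigma\succeq I$ be the second moment of $\mathcal G_\delta$. Applying $\Sigma^{-1/2}$ to its vectors $x_j$ and $g_i'$ gives an ordinary game of energy at most $C_\delta$. By Theorem~\ref{thm:game} it has a move with $|\tilde z|^2\le0.982\,C_\delta$. Lemma~\ref{lem:stable} applies to $z=\Sigma^{-1/2}\tilde z$, so $R^2<|z|^2\le0.982\,C_\delta$. Let $\delta\to0$ and then $R^2\uparrow\val$.

(i) Let $\gamma$ be the supremum in the statement, which is finite by (ii). Lemma~\ref{lem:todata} shows that the lower limit of $nA_{d,\kappa}(n)/(d\kappa)$ is at least $\gamma$. If $c>0$ is below the upper limit, Lemma~\ref{lem:togame} with $\kappa_l=\kappa$ and $\zeta\to0$ gives $\gamma\ge c$. So the limit exists and equals $\gamma$.

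(iii) Let $0<c<\limsup_{\kappa'\downarrow\kappa}\alpha_{d,\kappa'}$. There are $\kappa_l\downarrow\kappa$, $n_l\to\infty$ and datasets that satisfy the hypothesis of Lemma~\ref{lem:togame}. That lemma and (i) give $\alpha_{d,\kappa}\ge c$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Barthe(1998)]{barthe}
F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. \emph{Invent. Math.}, 134:335--361, 1998.

\bibitem[Borodow(2026)]{borodow}
E.~Borodow. The value of labels in data selection for least squares. arXiv:2611.28169, 2026.

\bibitem[Brown(1986)]{brown}
L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

\bibitem[Forster(2002)]{forster}
J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem[Hanneke et~al.(2025a)]{hanneke-erm}
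S.~Hanneke, S.~Moran, A.~Shlimovich and A.~Yehudayoff. Data selection for ERMs. arXiv:2504.14572, 2025.

\bibitem[Hanneke et~al.(2025b)]{hanneke-open}
S.~Hanneke, S.~Moran, A.~Shlimovich and A.~Yehudayoff. Open problem: Data selection for regression tasks. In \emph{Conference on Learning Theory}, PMLR 291:6225--6229, 2025.

\bibitem[Liu and Wang(2026)]{liu}
Z.~Liu and H.~Wang. Weighted data selection: Sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.

\bibitem[Shmoys and Tardos(1993)]{shmoys}
D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Programming}, 62:461--474, 1993.

\bibitem[Zhang(2026)]{zhang}
G.~Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.

\end{thebibliography}

\end{document}
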